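# Counting the Classifiers of the 2ν-SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2ν-SVM is a cost-sensitive support vector machine with one parameter for each class. We ask how many essentially different classifiers these two parameters can produce from one training set in the unit ball of a feature space. Consider hyperplanes with mean margin at least $\mu$ whose normals differ pairwise by at least a fixed acute angle $\theta$. At a fixed cost ratio there are only $O(\ln(1/\mu))$ of them. When both parameters vary, we prove that their number is still bounded independently of the sample size, the dimension and the kernel, and that its maximum is
$$\exp\left(\frac{\pi}{2\mu\sqrt{\sec\theta-1}}+O\Big(\ln\frac1\mu\Big)\right).$$
Similarly, the maximum number of normalized weight vectors at pairwise distance at least $\varepsilon$ is $\exp\big((1+o(1))\pi/(\sqrt2\,\varepsilon)\big)$. For $n$ training points and $\varepsilon\le1/(4\sqrt{\log_2n})$, it is $\Theta(\varepsilon^{-2}\log n)$.

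## 1 Introduction

When the two kinds of classification error have different costs, a support vector machine (SVM) needs a second parameter. The 2ν-SVM of Chew, Bogner and Lim [1] extends the ν-SVM [2] in this way. Davenport [3] proved that it is feasible exactly when its parameters $(\nu_+,\nu_-)$ lie in the unit square, and that it produces the same classifiers as the cost-sensitive $2C$-SVM. This makes the square an appealing domain for parameter selection. A bounded domain, however, need not produce a small set of classifiers, since the solution can change arbitrarily quickly as $\nu_+$ or $\nu_-$ approaches zero. In this report we determine how large that set can be.

Exact solutions can be followed over both parameters [4, 5], although even a one-parameter path can have exponentially many pieces [6]. The closest earlier work concerns approximate solutions. One-parameter paths can be approximated with a number of solutions polynomial in the inverse accuracy [7, 8], and this approach has been extended to multidimensional parameter domains [9, 10]. Nguyen and Nguyen [11] bound a different quantity, the pseudo-dimension of tuning a cost-sensitive SVM across problem instances. We know of no earlier bound for two class weights that is uniform over all training sets and the whole parameter domain. We show that such a bound exists and that it cannot be polynomial.

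Our argument draws on the fact that inner products of bounded vectors cannot encode a long linear order with a fixed margin. This fact underlies both the stability of Hilbert space [12] and the logarithmic growth of triangular truncation [13]. Its sharp form is due to Forster, Schmitt, Simon and Suttorp [14], who showed that the best margin for half intervals on $N$ points is asymptotic to $\pi/(2\ln N)$. We find such an order inside the 2ν-SVM. Here the margin required of a pair of solutions grows with the distance between them, which leads to a different extremal problem. We solve that problem directly.

Section 2 reviews the 2ν-SVM, and Section 3 defines the quantities to be counted. In Section 4 we characterize, up to arbitrarily small error, the solutions that can arise when one parameter increases and the other decreases. Section 5 states the main theorems and Section 6 concludes. The theorems are proved in Section 7.

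## 2 Review of the 2ν-SVM

Let $(x_i,y_i)$, $i=1,\dots,n$, be training data with $y_i\in\{+1,-1\}$. Let $I_\pm=\{i:y_i=\pm1\}$ and $n_\pm=|I_\pm|\ge1$. Let $k$ be a kernel with feature map $\Phi$ into a real Hilbert space. Throughout we assume that $k(x_i,x_i)\le1$, which only fixes the unit of length.

A *setting* is a pair $(\nu_+,\nu_-)\in(0,1]^2$. As in [3], it determines $\nu$ and $\gamma$ through
$$\nu_+=\frac{\nu n}{2\gamma n_+},\qquad \nu_-=\frac{\nu n}{2(1-\gamma)n_-}.$$
The *cost ratio* is $\gamma/(1-\gamma)=\nu_-n_-/(\nu_+n_+)$. With $w=\sum_i\alpha_iy_i\Phi(x_i)$, the dual of the 2ν-SVM is
$$(D_{2\nu})\qquad \min_\alpha\ \tfrac12\|w\|^2$$
$$\text{subject to}\quad 0\le\alpha_i\le\frac\gamma n\ \ (i\in I_+),\quad 0\le\alpha_i\le\frac{1-\gamma}n\ \ (i\in I_-),\quad \sum_i\alpha_iy_i=0,\quad \sum_i\alpha_i\ge\nu .$$
The classifier is $\operatorname{sgn}(\langle w,\Phi(x)\rangle+b)$ for a bias $b$. The optimal $w$ is unique, and by scaling $\alpha$ down we may take $\sum_i\alpha_i=\nu$.

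We use the geometric form of this problem [15, 16]. The *reduced convex hulls* are
$$R_\pm(\nu_\pm)=\Big\{\sum_{i\in I_\pm}\beta_i\Phi(x_i):\ \sum_{i\in I_\pm}\beta_i=1,\ \ 0\le\beta_i\le\frac1{\nu_\pm n_\pm}\Big\}.$$
They lie in the unit ball and grow as $\nu_\pm$ decrease. Substituting $\beta=2\alpha/\nu$ shows that $(D_{2\nu})$ finds a closest pair $p\in R_+(\nu_+)$, $q\in R_-(\nu_-)$, and that
$$v:=\frac w\nu=\frac{p-q}2 .$$
We call $v$ the *solution* at the given setting. It is the shortest vector in $\frac12(R_+-R_-)$, and
$$\langle v,p'-p\rangle\ge0\quad\text{for }p'\in R_+(\nu_+),\qquad \langle v,q-q'\rangle\ge0\quad\text{for }q'\in R_-(\nu_-).\tag{1}$$
The vector $v=w/\sum_i\alpha_i$ does not depend on the scale of $\alpha$. By the equivalence in [3], our results therefore also describe the $2C$-SVM.

## 3 Distinct Classifiers

If $w\ne0$, then
$$\|v\|=\sum_i\frac{\alpha_i}{\nu}\cdot\frac{y_i(\langle w,\Phi(x_i)\rangle+b)}{\|w\|}.$$
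This is a weighted average of the signed distances from the support vectors to the hyperplane, so we call it the *mean margin*. For separable data and $\nu_\pm\le1/n_\pm$, it is the usual hard margin.

We compare solutions in two ways. Call a family of vectors *$\varepsilon$-separated* if its pairwise distances are at least $\varepsilon$.

- $A(\mu,\theta)$ is the largest number of solutions from one training set that have mean margin at least $\mu$ and pairwise angles at least $\theta$.
- $M(\varepsilon)$ is the largest number of $\varepsilon$-separated solutions from one training set.

Both are suprema over all kernels and all training sets of any size. We write $M_n(\varepsilon)$ for the second quantity when the training set has at most $n$ points.

A maximal $\varepsilon$-separated family approximates every solution to within $\varepsilon$. Conversely, any list that approximates every solution to within less than $\varepsilon/2$ is at least as large as that family. Thus $M$ measures how many classifiers are needed to represent the whole square.

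## 4 Properties of the Parameter Square

Two settings are *comparable* if one is coordinatewise at most the other. For these, the standard inequality for projection onto a convex set gives strong bounds.

**Proposition 1.** *Let $v,v'$ be solutions at settings with $\nu'_+\le\nu_+$ and $\nu'_-\le\nu_-$. Then*
$$\langle v,v'\rangle\ge\|v'\|^2\qquad\text{and}\qquad\|v-v'\|^2\le\|v\|^2-\|v'\|^2 .$$
*Hence pairwise comparable settings give at most $1+\varepsilon^{-2}$ solutions that are $\varepsilon$-separated. For $0<\theta<\pi/2$ and $0<\mu\le1$, they give at most $1+\ln(1/\mu)/\ln\sec\theta$ solutions with mean margin at least $\mu$ and pairwise angles at least $\theta$.*

*Proof.* The vector $v$ lies in the convex set whose shortest vector is $v'$, so $\langle v',v-v'\rangle\ge0$. Both inequalities restate this. Now list comparable settings in decreasing order. A step of length at least $\varepsilon$ lowers $\|v\|^2\in[0,1]$ by at least $\varepsilon^2$. A turn through at least $\theta$ multiplies $\|v\|$ by at most $\cos\theta$. □

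**Remark.** *Settings with the same $\gamma$ are comparable. Proposition 1 therefore covers any fixed cost ratio, including the ordinary ν-SVM.*

Incomparable settings lead to the following structure. A *staircase* of length $N$ is a sequence of pairs $(p_j,q_j)$, $j=1,\dots,N$, of points in the unit ball of a Hilbert space such that, with $v_j=(p_j-q_j)/2$,
$$\langle v_l,p_j-p_l\rangle\ge0\quad\text{and}\quad\langle v_j,q_j-q_l\rangle\ge0\qquad\text{for }j<l.\tag{2}$$
In terms of the midpoints $c_j=(p_j+q_j)/2$, condition (2) is equivalent to
$$\operatorname{sgn}(l-j)\,\langle v_l,c_j-c_l\rangle\ge\langle v_l,v_l-v_j\rangle\qquad\text{for }j\ne l.\tag{3}$$
Adding (3) for $(j,l)$ and $(l,j)$ gives
$$\langle v_j+v_l,\,c_j-c_l\rangle\ge\|v_j-v_l\|^2\qquad\text{for }j<l.\tag{4}$$

**Proposition 2.** *Closest pairs at pairwise incomparable settings form a staircase when listed by decreasing $\nu_+$.*

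*Proof.* Along the list $R_+$ grows and $R_-$ shrinks. For $j<l$, the point $p_j$ lies in the $l$th positive hull and $q_l$ lies in the $j$th negative hull. Thus (1) gives (2). □

In the limit, there is no other restriction.

**Proposition 3.** *Given a staircase of length $N$ and an integer $Q\ge2$, there is a training set of at most $2Q^N$ points which, with the linear kernel, has a solution within $2/\sqrt{Q-1}$ of each $v_l$.*

*Proof.* The staircase spans a Euclidean space of dimension at most $2N$. Take $Q^{N-j}$ positive copies of $p_j$ and $Q^{j-1}$ negative copies of $q_j$. Fix $l$, and let $v$ be the solution at the setting with $\nu_+n_+=Q^{N-l}$ and $\nu_-n_-=Q^{l-1}$.

The copies of $p_j$ may carry total weight up to $Q^{l-j}$, and those of $q_j$ up to $Q^{j-l}$. In particular $p_l\in R_+$ and $q_l\in R_-$, so $\|v\|\le\|v_l\|$.

Any $p\in R_+$ puts weight at most $1/(Q-1)$ on the points $p_j$ with $j>l$. By (2), $\langle v_l,p-p_l\rangle\ge-2/(Q-1)$. Likewise $\langle v_l,q_l-q\rangle\ge-2/(Q-1)$ for $q\in R_-$. Hence $\langle v_l,v-v_l\rangle\ge-2/(Q-1)$, and
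$$\|v-v_l\|^2=\|v\|^2-\|v_l\|^2-2\langle v_l,v-v_l\rangle\le\frac4{Q-1}.\qquad\square$$

These propositions already settle the case of a right angle.

**Proposition 4.** *For $0<\mu<1$ we have $\mu^{-2}-1\le A(\mu,\pi/2)\le\mu^{-2}+2$.*

*Proof.* Take $N\ge2$ solutions with norms at least $\mu$ and pairwise nonpositive inner products. By Propositions 1 and 2 they come from a staircase. Put $u_l=v_l/\|v_l\|$. By (3), $\langle u_l,c_1-c_N\rangle$ is at least $2\mu$ for $1<l<N$ and at least $\mu$ for $l\in\{1,N\}$. Summing gives
$$(2N-2)\mu\le2\Big\|\sum_lu_l\Big\|\le2\sqrt N,$$
so $N\le\mu^{-2}+2$.

Conversely, let $N<\mu^{-2}$ and choose $\mu<a<a'<N^{-1/2}$. In $\mathbb R^N$ put $v_l=ae_l$ and $c_j=a'\sum_l\operatorname{sgn}(l-j)e_l$. Then (3) and $\|c_j\pm v_j\|\le1$ hold strictly. Subtracting a small positive multiple of $(1,\dots,1)$ from each $v_l$ makes all angles obtuse and keeps all norms above $\mu$. Now apply Proposition 3 with $Q$ large. □

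## 5 Size of the Space of Classifiers

Our main result shows that at every acute angle the second parameter raises the count from logarithmic to exponential in $1/\mu$, and it identifies the exponent. The second theorem does the same for distances. The third describes the dependence on the sample size.

**Theorem 1.** *Fix $\theta\in(0,\pi/2)$. As $\mu\to0$,*
$$\ln A(\mu,\theta)=\frac{\pi}{2\mu\sqrt{\sec\theta-1}}+O_\theta\Big(\ln\frac1\mu\Big).$$

**Theorem 2.** *$M(\varepsilon)$ is finite for every $\varepsilon>0$. As $\varepsilon\to0$,*
$$\ln M(\varepsilon)=\frac{\pi}{\sqrt2\,\varepsilon}+O(\varepsilon^{-1/2}).$$

**Theorem 3.** *Let $0<\varepsilon\le1$ and $n\ge4$.*

1. *For any training set, settings whose cost ratios are within a factor $\Gamma\ge1$ of one another give at most $18\,\varepsilon^{-2}(3+\log_2\Gamma)$ solutions that are $\varepsilon$-separated.*
2. *$M_n(\varepsilon)\le36\,\varepsilon^{-2}\log_2n$. If $\varepsilon\le1/(4\sqrt{\log_2n})$, then also $M_n(\varepsilon)\ge\frac1{192}\,\varepsilon^{-2}\log_2n$.*
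3. *As $\varepsilon\to0$, uniformly in $n$,*
$$\ln M_n(\varepsilon)=\min\Big\{\ln\ln n+O\Big(\ln\frac1\varepsilon\Big),\ \frac\pi{\sqrt2\,\varepsilon}+O(\varepsilon^{-1/2})\Big\}.$$

**Remark.** *The lower bounds use the linear kernel in high dimension. By Theorem 3, any training set that attains the exponential counts must have size, and range of cost ratios, at least doubly exponential in $1/\mu$ or $1/\varepsilon$. For samples of realistic size, Theorem 3 is the relevant bound.*

**Remark.** *Counting biases does not change Theorem 1. A hyperplane that meets the unit ball has offset $b/\|w\|\in[-1,1]$. If we also regard two such hyperplanes as distinct when their offsets differ by at least $\mu$, the count grows by a factor of at most $1+2/\mu$.*

**Remark.** *The upper bounds in Theorems 1 and 2 use only that $R_+$ and $R_-$ are nested families of closed convex subsets of the unit ball. They therefore hold for any method that separates two such families by a closest pair, including the 2ν-SVM with distributions in place of samples.*

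## 6 Conclusion

We have shown that the parameter square of the 2ν-SVM can always be represented, to a given accuracy, by a number of classifiers that depends on the accuracy alone. That number is exponential in the inverse accuracy, and we have found the constant in the exponent. The growth comes from changing the cost ratio: each doubling of its range contributes $O(\varepsilon^{-2})$ distinct solutions. In the worst case the count keeps growing like $\log n$, up to powers of $\varepsilon$, until it reaches the scale given by Theorem 2.

## 7 Proof of Theorems

By Section 4, the main task is to find how long a staircase with separated vectors $v_j$ can be. Lemma 1 gives the upper bound and Lemma 2 the construction. Both work with frequencies on a logarithmic scale.

**Lemma 1.** *Let $\sigma,r\in(0,1]$, $T\ge1$ and $B\ge0$, and let $K\ge\max(3,\sigma^{-2},T+B)$ be an integer. Let $z$ and $v_j,c_j$, $j=1,\dots,N$, lie in the unit ball. Assume (4), $\|v_j-z\|\le r$ for all $j$, and $\|v_j-v_l\|^2\ge2\sigma^2$ for $j\ne l$. If $N\ge K^8e^T$, then*
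$$\Big(1-\frac3K\Big)(T+B-1)^2\sigma^2\le B^2r^2+\frac{\pi^2}4+8r+\frac3K.\tag{5}$$

*Proof.* We sum (4) over pairs at a fixed lag, average over lags, and then use the separation.

*Step 1: a fixed lag.* Put $u_j=v_j-z$ for $1\le j\le N$, and $u_j=c_j=0$ for all other integers $j$. For an integer $m\ge0$, consider
$$\langle u_j+u_{j+m}+2z,\ c_j-c_{j+m}\rangle-\|u_j-u_{j+m}\|^2 .$$
By (4) this is nonnegative when both indices lie in $[1,N]$. It is zero when neither does, and it is at least $-3$ for the remaining values of $j$, of which there are at most $2m$. On summing over $j\in\mathbb Z$, the terms involving $z$ and the terms $\langle u_j,c_j\rangle$ cancel. Thus
$$\sum_j\|u_j-u_{j+m}\|^2\le\sum_j\langle u_{j+m}-u_{j-m},c_j\rangle+6m .$$

In the complexified space let $\hat u(\omega)=N^{-1/2}\sum_ju_je^{-\mathrm ij\omega}$, and define $\hat c$ likewise. Put $f=\|\hat u\|$ and $g=\|\hat c\|$. We write $\oint$ for integration over $(-\pi,\pi)$ against $d\omega/2\pi$. Parseval's identity gives $\oint f^2\le r^2$, $\oint g^2\le1$, and
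$$\oint(1-\cos m\omega)f^2\le\oint\sin(m\omega)\operatorname{Re}\langle\mathrm i\hat u,\hat c\rangle+\frac{3m}N.\tag{6}$$

*Step 2: a random lag.* For $t\ge0$, the function
$$F_t(\zeta)=\frac{e^{-t}(1+\zeta)}{(1+e^{-t})-(1-e^{-t})\zeta}$$
has nonnegative Taylor coefficients, with $F_t(1)=1$ and $F_t'(1)=e^t/2$. It is therefore the generating function of a random lag $m$ with mean $e^t/2$, and
$$\mathbb E\,e^{\mathrm im\omega}=\frac1{1-\mathrm ie^t\tan(\omega/2)}.$$
For $\omega\ne0$ define $\tau=\tau(\omega)$ by $|\tan(\omega/2)|=e^{-\tau}$, and let $\Lambda(y)=(1+\tanh y)/2$. Then $\mathbb E(1-\cos m\omega)=\Lambda(t-\tau)$ and $|\mathbb E\sin m\omega|=\frac12\operatorname{sech}(t-\tau)$. Averaging (6) gives
$$\oint\Lambda(t-\tau)f^2\le\frac12\oint\operatorname{sech}(t-\tau)fg+\frac{3e^t}{2N}.\tag{7}$$

*Step 3: combining scales.* Let $t_0=6\ln K$ and $t_1=t_0+T$. Let $\psi$ be the continuous function that equals $T+B$ on $(-\infty,t_0]$, has slope $-1$ on $[t_0,t_1]$, and equals $B$ on $[t_1,\infty)$. Define
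$$P(\tau)=B^2+\int_{t_0}^{t_1}2\psi(t)\Lambda(t-\tau)\,dt,\qquad S(\tau)=\int_{t_0}^{t_1}\psi(t)\operatorname{sech}(t-\tau)\,dt .$$
Multiply (7) by $2\psi(t)$ and integrate over $[t_0,t_1]$. Since $3(T+B)e^{t_1}/N\le3/K$, we obtain
$$\oint Pf^2\le B^2r^2+\oint Sfg+\frac3K.\tag{8}$$

Integration by parts gives $P(\tau)=\int_{\mathbb R}\psi(\tau+y)^2\Lambda'(y)\,dy$. Here $\Lambda'$ is a probability density with $\Lambda'(y)\le2e^{-2|y|}$, so $\int|y|\Lambda'(y)\,dy\le1$. Since $\psi$ is 1-Lipschitz, Jensen's inequality yields
$$\sqrt{P(\tau)}\ge\psi(\tau)-1.$$
Also $\int\operatorname{sech}y\,dy=\pi$ and $\int|y|\operatorname{sech}y\,dy\le4$, so
$$S(\tau)\le\pi\psi(\tau)+4\le\pi\sqrt{P(\tau)}+8 .$$

Let $H=\{\omega:\tau(\omega)\le t_0/2\}$. On $H$ we have $P\ge(T+B-1)^2$ and $S\le2(T+B)e^{-t_0/2}\le8$. Off $H$ we use
$$Sfg\le Pf^2+\frac{\pi^2}4g^2+8fg .$$
Substituting in (8) and using $\oint fg\le r$ gives
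$$(T+B-1)^2\oint_Hf^2\le B^2r^2+\frac{\pi^2}4+8r+\frac3K.\tag{9}$$

*Step 4: separation.* For $1\le m\le K$,
$$\oint(1-\cos m\omega)f^2=\frac1{2N}\sum_j\|u_j-u_{j+m}\|^2\ge\sigma^2\Big(1-\frac mN\Big)\ge\sigma^2\Big(1-\frac1K\Big).$$
Hence the function
$$W(\omega)=\frac1{K^2}\sum_{j,l=1}^K\big(1-\cos((j-l)\omega)\big)=1-\Big|\frac1K\sum_{j=1}^Ke^{\mathrm ij\omega}\Big|^2$$
satisfies $\oint Wf^2\ge\sigma^2(1-1/K)^2$. Everywhere $W\le1$. Off $H$ we have $|\omega|\le2K^{-3}$, and so $W\le K^2\omega^2/2\le2K^{-4}\le\sigma^2/K$. It follows that $\oint_Hf^2\ge\sigma^2(1-3/K)$. Together with (9), this proves (5). □

**Lemma 2.** *There is an absolute constant $\kappa_0\ge1$ with the following property. Let $T\ge3$, $B>\kappa_0$, $U=T+B$ and $N=\lfloor e^T/U^4\rfloor\ge1$, and put*
$$a=\frac{\pi}{2\sqrt T}\Big(1-\frac{\kappa_0}B\Big).$$
*Then there is a staircase of length $N$ with*
$$\|v_j\|^2=\frac{a^2}B,\qquad\langle v_j,v_l\rangle\le a^2\Big(\frac1B-\frac1U\Big)\quad\text{for }j\ne l .$$

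*Proof.* We work in $\mathbb R^N\oplus L^2([0,T];\mathbb C)$, using the real part of the usual inner product. For $\tau\in[0,T]$ put
$$h(\tau)=\frac1{U-\tau},\qquad\phi_j(\tau)=\exp(\mathrm i\,U^2j\,e^{-\tau}),$$
and define
$$v_j=a\big(U^{-1/2}e_j,\ h\phi_j\big),\qquad c_j=\frac{1-1/B}{\sqrt T}\big(0,\ \mathrm i\phi_j\big).$$
Since $h'=h^2$, we have $\|v_j\|^2=a^2/B$. Also $\langle v_j,c_j\rangle=0$ and $a<1$, so
$$\|c_j\pm v_j\|^2\le\frac1B+\Big(1-\frac1B\Big)^2\le1.$$
We take $p_j=c_j+v_j$ and $q_j=c_j-v_j$.

Fix $j\ne l$ and let $t=\ln(U^2|l-j|)$, so that $2\ln U\le t\le T-2\ln U$. The left and right sides of (3) are $a(1-1/B)T^{-1/2}J_1$ and $a^2J_2$, where
$$J_1=\int_0^Th(\tau)\sin(e^{t-\tau})\,d\tau,\qquad J_2=\frac1U+\int_0^Th(\tau)^2\big(1-\cos(e^{t-\tau})\big)\,d\tau .$$
The stated bound on $\langle v_j,v_l\rangle$ follows from $J_2\ge1/U$. To verify (3), we estimate $J_1$ and $J_2$ using
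$$\frac1U\le h\le\frac1B\le1,\qquad h(\tau)\le h(t)\big(1+|t-\tau|\big).\tag{10}$$

The sine integral $\operatorname{Si}(x)=\int_0^x s^{-1}\sin s\,ds$ satisfies $|\operatorname{Si}(x)|\le x$ and $|\operatorname{Si}(x)-\pi/2|\le2/x$ for $x>0$. Thus $\operatorname{Si}(e^y)$ differs from $\frac\pi2\mathbf 1_{\{y>0\}}$ by at most $2e^{-|y|}$. Integration by parts gives
$$J_1=h(0)\operatorname{Si}(e^t)-h(T)\operatorname{Si}(e^{t-T})+\int_0^Th(\tau)^2\operatorname{Si}(e^{t-\tau})\,d\tau .$$
Replacing each $\operatorname{Si}(e^y)$ by $\frac\pi2\mathbf 1_{\{y>0\}}$ turns the right side into $\frac\pi2h(t)$. The first two terms change by at most $2U^{-2}\le2h(t)^2$ each. By (10), the integral changes by $O(h(t)^2)$. Hence $J_1=\frac\pi2h(t)+O(h(t)^2)$.

Next,
$$J_2=h(t)-\int_0^th(\tau)^2\cos(e^{t-\tau})\,d\tau+\int_t^Th(\tau)^2\big(1-\cos(e^{t-\tau})\big)\,d\tau .$$
Since $h^2$ is positive and increasing, the second mean value theorem expresses the first integral as $h(t)^2\int_1^Xs^{-1}\cos s\,ds$ for some $X\ge1$. Its absolute value is at most $2h(t)^2$. By (10), the second integral is at most $\frac12h(t)^2\int_0^\infty(1+y)^2e^{-2y}\,dy$. Hence $J_2=h(t)+O(h(t)^2)$.

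All implied constants are absolute. So there is an absolute $\kappa_1>0$ such that
$$J_1\ge\frac\pi2h(t)\Big(1-\frac{\kappa_1}B\Big),\qquad J_2\le h(t)\Big(1+\frac{\kappa_1}B\Big).$$
With $\kappa_0=2\kappa_1+1$ we have $(1-1/B)(1-\kappa_1/B)\ge(1-\kappa_0/B)(1+\kappa_1/B)$, and (3) follows. □

The first two theorems now follow by choosing the parameters in these lemmas.

*Proof of Theorem 1.* Write $T_*=\pi/(2\mu\sqrt{\sec\theta-1})$. Constants may depend on $\theta$, and $\mu$ is sufficiently small.

For the upper bound, take a finite family of solutions with norms at least $\mu$ and pairwise angles at least $\theta$. Divide it into $O(\mu^{-2})$ groups of the form
$$\mu(1+\mu)^i\le\|v\|<\mu(1+\mu)^{i+1},\qquad i=0,1,\dots$$
By Proposition 1, two members with comparable settings have norms differing by a factor of at least $\sec\theta>1+\mu$. By Proposition 2, each group therefore comes from a staircase.

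Multiply the vectors $v_j$ of the $i$th group by $(1+\mu)^{-i}\le1$ and leave the $c_j$ unchanged. This preserves (4), whose left side is linear and whose right side is quadratic in the factor. The norms now lie in $[\mu,\mu(1+\mu)]$, and
$$\|v_j-v_l\|^2\ge2\|v_j\|\|v_l\|(1-\cos\theta)\ge2\sigma^2,\qquad\text{where }\sigma=\mu\sqrt{1-\cos\theta}.$$
We use Lemma 1 with
$$z=0,\quad r=\mu(1+\mu),\quad B=T_*(\sec\theta-1),\quad T=T_*+1+\kappa,\quad K=\lceil\sigma^{-2}\rceil,$$
where $\kappa>0$ is a constant to be chosen. The condition on $K$ holds for small $\mu$. A direct calculation gives
$$(T_*+B)^2\sigma^2=B^2\mu^2+\frac{\pi^2}4=:E,$$
where $E$ depends only on $\theta$. In particular $(T_*+B)\sigma\ge\pi/2$, so the left side of (5) is at least $E+\pi\kappa\sigma-O(\mu^2)$. The right side is $E+O(\mu)$ and does not depend on $\kappa$. For a large enough constant $\kappa$, inequality (5) thus fails for all small $\mu$. Each group then has fewer than $K^8e^T$ members, and $\ln A(\mu,\theta)\le T_*+O(\ln(1/\mu))$.

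For the lower bound, apply Lemma 2 with $T=T_*-\kappa'$ and $B=T(\sec\theta-1)+1$. The cosine of the angle between any two of the $v_j$ is at most $T/U<\cos\theta$. Their common norm is
$$\frac{\pi(1-\kappa_0/B)}{2\sqrt{TB}}=\mu\Big(1+\frac{\kappa'}T\Big)\big(1-O(1/T)\big),$$
which exceeds $\mu$ if the constant $\kappa'$ is large enough. Both inequalities are strict, so they also hold for the solutions given by Proposition 3 when $Q$ is large. Hence
$$\ln A(\mu,\theta)\ge\ln\lfloor e^T/U^4\rfloor=T_*-O(\ln(1/\mu)).\qquad\square$$

*Proof of Theorem 2.* Let $0<\varepsilon\le r\le1$. We first show that if $N$ solutions are $\varepsilon$-separated and lie within distance $r$ of a point of the unit ball, then
$$\ln N\le\frac{\sqrt2}\varepsilon\Big(\frac\pi2+3r\Big)+O\Big(\ln\frac2\varepsilon\Big).\tag{11}$$
Group the solutions by the value of $\lfloor\|v\|^2/\varepsilon^2\rfloor$. There are at most $1+\varepsilon^{-2}$ groups, and by Propositions 1 and 2 each comes from a staircase. In Lemma 1 take
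$$\sigma=\frac\varepsilon{\sqrt2},\qquad B=0,\qquad T=1+\frac{\pi/2+3r}\sigma,\qquad K=\lceil100\,\sigma^{-2}\rceil .$$
Since $(\pi/2+3r)^2\le21$ and $1/K\le r^2/100$, the left side of (5) exceeds the right side by at least
$$(3\pi-8)r+9r^2-\frac{66}K>0.$$
Each group therefore has fewer than $K^8e^T$ members, which proves (11).

With $r=1$, inequality (11) shows that $M$ is finite and that $\ln M(\sqrt\varepsilon)=O(\varepsilon^{-1/2})$. Given an $\varepsilon$-separated family of solutions, choose a maximal $\sqrt\varepsilon$-separated subfamily. The balls of radius $\sqrt\varepsilon$ about its members cover the family, and there are at most $M(\sqrt\varepsilon)$ of them. Applying (11) to each ball with $r=\sqrt\varepsilon$ proves the upper bound.

For the lower bound, apply Lemma 2 with $T=\pi/(\sqrt2\,\varepsilon)-\kappa\varepsilon^{-1/2}$ and $B=\sqrt T$. The distances between the $v_j$ are at least
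$$a\sqrt{2/U}=\frac\pi{\sqrt2\,T}\big(1-O(T^{-1/2})\big).$$
This is at least $\varepsilon+\varepsilon^2$ when $\kappa$ is a large absolute constant and $\varepsilon$ is small. Proposition 3 with $Q=\lceil16\varepsilon^{-4}\rceil+1$ gives solutions within $\varepsilon^2/2$ of the $v_j$. They are $\varepsilon$-separated, and the logarithm of their number is $T-O(\ln T)$. □

For the last theorem we also need convexity in the reciprocal parameters. The change of variables $s\mapsto s+g$ used below, where $g$ is a subgradient, is Minty's parametrization of a monotone operator [17].

**Lemma 3.** *Write $s=(s_1,s_2)=(1/\nu_+,1/\nu_-)$, and partition $[1,\infty)^2$ into the boxes $[2^i,2^{i+1})\times[2^j,2^{j+1})$, $i,j\ge0$. For $0<\varepsilon\le1$, the boxes with a given value of $i-j$ together give at most $18\,\varepsilon^{-2}$ solutions that are $\varepsilon$-separated.*

*Proof.* Let $G(s)=\|v(s)\|^2\in[0,1]$, which is nonincreasing in each coordinate. The constraints defining the reduced hulls are jointly linear in $(\beta,s)$. Hence, for $0<\lambda<1$,
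$$\begin{aligned}G((1-\lambda)s+\lambda s')&\le\|(1-\lambda)v(s)+\lambda v(s')\|^2\\&=(1-\lambda)G(s)+\lambda G(s')-\lambda(1-\lambda)\|v(s)-v(s')\|^2 .\end{aligned}$$
Thus $G$ is convex. If $g$ is a subgradient at $s$, letting $\lambda\to0$ gives
$$\|v(s)-v(s')\|^2\le G(s')-G(s)-g\cdot(s'-s).$$
Adding the same inequality for a subgradient $g'$ at $s'$ yields
$$(g-g')\cdot(s-s')\ge2\|v(s)-v(s')\|^2.\tag{12}$$

We next bound the subgradients. Suppose that $s_1$ is lowered to $(1-\eta)s_1\ge1$. Feasible weights for the positive class can be multiplied by $1-\eta$, and the missing mass $\eta$ can then be placed within the new upper bounds. This moves $p$ by at most $2\eta$, so $\sqrt G$ rises by at most $\eta$ and $G$ by at most $2\eta$. The same holds for $s_2$. Consequently $G$ is continuous, and at interior points every subgradient satisfies $-2/s_1\le g_1\le0$ and $-2/s_2\le g_2\le0$. At a boundary point $s$ we use a limit of subgradients at $(1+\eta)s$ as $\eta\downarrow0$, which obeys the same bounds.

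In box $(i,j)$ put $\tilde s=(2^{-i}s_1,2^{-j}s_2)$ and $\tilde g=(2^ig_1,2^jg_2)$. This rescaling preserves the left side of (12). Define
$$\Delta_{ij}=\begin{cases}1&\text{if }\min(i,j)=0,\\ G(2^{i-1},2^{j-1})-G(2^{i+1},2^{j+1})&\text{otherwise.}\end{cases}$$
Then $\tilde g\in[-2\Delta_{ij},0]^2$. In the first case this is the bound just proved. In the second it follows from
$$-g_1\,(s_1-2^{i-1})\le G(2^{i-1},s_2)-G(s)\le\Delta_{ij}$$
and the corresponding inequality for $g_2$.

Consider settings in this box whose solutions are $\varepsilon$-separated. If $\Delta_{ij}=0$, then (12) allows at most one. Otherwise the points $\tilde s+\tilde g/\Delta_{ij}$ lie in $[-1,2]^2$. By (12) and the inequality $|x+y|^2\ge4\,x\cdot y$, their squared distances are at least $8\varepsilon^2/\Delta_{ij}$. Divide each side of $[-1,2]^2$ into $\lfloor3\sqrt{\Delta_{ij}}/(2\varepsilon)\rfloor+1$ equal parts. Each resulting cell contains at most one point, so in either case the box contributes at most $2+\frac92\Delta_{ij}\varepsilon^{-2}$ solutions.

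Finally, fix $i-j$. Settings in different boxes are then comparable, so by Proposition 1 at most $1+\varepsilon^{-2}$ boxes contribute. By telescoping, the $\Delta_{ij}$ sum to at most $3$. The total is at most $2(1+\varepsilon^{-2})+\frac{27}2\varepsilon^{-2}\le18\,\varepsilon^{-2}$. □

*Proof of Theorem 3.* The cost ratio is proportional to $s_1/s_2$, and in box $(i,j)$ the number $\log_2(s_1/s_2)$ differs from $i-j$ by less than $1$. The settings in part 1 therefore involve at most $3+\log_2\Gamma$ values of $i-j$, and Lemma 3 applies.

For part 2, the hull $R_\pm$ does not change when $\nu_\pm$ falls below $1/n_\pm$. We may thus assume $s\in[1,n_+]\times[1,n_-]$. This leaves at most $1+\log_2(n_+n_-)\le2\log_2n$ values of $i-j$, which proves the upper bound.

For the lower bound, let $L=\lfloor\log_2n\rfloor-1\ge\frac13\log_2n$. For $m=1,\dots,2^L$, let $x_m\in\mathbb R^L$ have $i$th coordinate $0$ if $m\le2^{L-i}$ and $L^{-1/2}$ otherwise. Take the positive points $(x_m,0)$ and the negative points $(0,x_m)$ in $\mathbb R^{2L}$.

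The classes lie in orthogonal subspaces, so $p$ and $q$ are the shortest vectors in their respective hulls. Filling the weights to their upper bounds in the order $m=1,2,\dots$ minimizes all coordinates at once. Hence the $i$th coordinate of $p$ is
$$L^{-1/2}\max\big(0,\,1-2^{-i}/\nu_+\big),$$
and similarly for $q$. Let $J=\lfloor1/(4\varepsilon\sqrt L)\rfloor\ge1$, and consider the $LJ$ values of $\nu_+$ defined by
$$1-\frac{2^{-i}}{\nu_+}=\frac j{2J},\qquad1\le i\le L,\quad1\le j\le J .$$
The value indexed by $(i,j)$ lies in $(2^{-i},2^{1-i}]$. Passing to any smaller value on the list lowers the $i$th coordinate of $p$ by at least $1/(2J\sqrt L)\ge2\varepsilon$. Using the same list for $\nu_-$ gives $(LJ)^2\ge L/(64\varepsilon^2)$ solutions that are $\varepsilon$-separated. This completes part 2.

The upper bound in part 3 follows from part 2 and Theorem 2. For the lower bound, take the staircase of length $N$ and the integer $Q=O(\varepsilon^{-4})$ from the proof of Theorem 2. Every initial segment of a staircase is a staircase, so Proposition 3 gives
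$$M_n(\varepsilon)\ge\min\big\{N,\ \max(1,\lfloor\log_Q(n/2)\rfloor)\big\}.$$
The second entry is at least a constant multiple of $\ln n/\ln Q$. Taking logarithms finishes the proof. □
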